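# Online true discovery procedures are admissible if and only if they exhaust their e-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypotheses $H_1,H_2,\ldots$ arrive one at a time, each possibly chosen in light of earlier results, and we seek simultaneous lower bounds on the number of true discoveries in all query sets. Fischer and Ramdas showed that an admissible coherent online procedure must be a closed procedure built from test martingales. This condition is necessary but not sufficient. For hypotheses that restrict the conditional density of the new data, we give a condition that is both. Every admissible procedure, even one allowed to revise earlier bounds, is automatically online and coherent. It is the closure of products of sequential e-values that depend neither on the null distribution nor on future hypotheses. Admissibility is then decided by one-step conditions along the maximal unrejected intersections. We also prove that SeqE-Guard is admissible when only the e-value property is known. For known null distributions we give a closed-form uniform improvement of it, with an exact short-cut, that is admissible under a simple nondegeneracy condition.

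## 1 Introduction

In online multiple testing, hypotheses $H_1,H_2,\ldots$ are examined in order, and conclusions about $H_t$ are due before anything later is known [9]. A scientist rarely writes down all these hypotheses at the start. The next question usually depends on the answers so far, and so does the truth of its null hypothesis.

Following [10, 12], one can report for each query set $S$ a number $d(S)$ such that, with probability at least $1-\alpha$, every $S$ contains at least $d(S)$ false hypotheses. Equivalently, $1-d(S)/|S|$ bounds the false discovery proportion of every $S$ at once. Such a procedure is *admissible* if none of its bounds can be raised without losing the guarantee.

Fischer and Ramdas [7] proved that every admissible coherent online procedure is a closed procedure whose intersection tests come from test martingales. This led them to SeqE-Guard, which applies closed testing to products of sequential e-values. Their theorem leaves three gaps. It assumes coherence. Its martingales depend on the unknown null distribution, whereas an e-value must serve all null distributions. Most importantly, it has no converse, so it does not say whether SeqE-Guard or any other given procedure is admissible.

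Clerico, Ota and Imaizumi [4] recently found exact admissibility criteria for finitely many arbitrarily dependent e-values. The online methods of [7, 13, 15] instead rely on validity conditional on the past, along an infinite stream. We characterize admissibility in that setting. Supplementary Material S.1 discusses earlier work and the ideas we take from it.

### 1.1 Our contribution

**Our theoretical contribution.** We let each null hypothesis restrict the conditional density of the new data, and we leave alternatives unrestricted. This model is narrower than the abstract one in [7, Section 2], but it covers conditionally valid p-values, sequential e-values and simple nulls. We require validity under adaptive choice of hypotheses, the use described in [7, Figure 1].

In this model we close all three gaps. Theorem 2.2 shows that every valid procedure, coherent or not, is dominated by a closure of products of sequential e-values. Our main result, Theorem 2.4, characterizes the admissible procedures. Informally, a procedure is admissible exactly when it makes every claim that costs nothing and, along each maximal unrejected intersection, its worst-case conditional error

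- starts at $\alpha$,
- stays constant at omitted indices, and
- is multiplied by an unimprovable e-value at included indices.

Proposition 2.3 also decides when a valid procedure can be beaten by one that is valid only for prespecified hypotheses.

**Our methodological contribution.** The following admissibility results hold even against this larger class of competitors.

1. We give a general recipe for admissible procedures, with an exact short-cut (Theorem 3.1 and Proposition 3.2).
2. SeqE-Guard is admissible if only the e-value property is known (Corollary 3.3).
3. For p-values or simple nulls we construct an admissible uniform improvement of SeqE-Guard (Theorem 3.4). It strictly improves both the "admissible online-simple" method and the hedged likelihood ratio method in the simulations of [7].

### 1.2 Paper outline

Section 2 sets up the model and proves the characterization. Section 3 constructs admissible procedures and compares them with existing ones. Section 4 states what remains open. The proof of Lemma 2.1 is in Supplementary Material S.2.

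## 2 Online true discovery guarantee

Fix $\alpha\in(0,1)$. Write $[t]=\{1,\ldots,t\}$, $[0]=\emptyset$ and $I_s=I\cap[s]$, and set $0/0=1$.

The data $X_1,X_2,\ldots$ are the coordinates of a product of standard Borel spaces. Let $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, with $\mathcal F_0$ trivial, and let $\mu$ be a reference distribution. Relations between random variables hold $\mu$-almost surely. An event is *non-negligible* if it has positive $\mu$-probability.

A *step density* at time $t$ is an $\mathcal F_t$-measurable $Z\ge0$ with $\mathbb E_\mu[Z\mid\mathcal F_{t-1}]=1$. A sequence $(Z_t)$ of step densities defines a distribution $\mathbb P$ with density $Z_1\cdots Z_t$ on $\mathcal F_t$. The hypothesis $H_t$ is a set of step densities at time $t$. For $\mathcal F_t$-measurable $Y\ge0$, put
$$\mathcal E_t(Y)=\operatorname*{ess\,sup}_{Z\in H_t}\mathbb E_\mu[ZY\mid\mathcal F_{t-1}].\tag{1}$$
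Such a $Y$ is a *sequential e-value* for $H_t$ if $\mathcal E_t(Y)\le1$. We assume the following throughout.

- **(A1)** $1\in H_t$, and $Z\mathbf 1_A+Z'\mathbf 1_{A^c}\in H_t$ whenever $Z,Z'\in H_t$ and $A\in\mathcal F_{t-1}$.
- **(A2)** There are $\rho<1$ and events $G_t\in\mathcal F_t$ with $\mathcal E_t(\mathbf 1_{G_t})\le\rho$, infinitely many of which occur $\mu$-almost surely.

Assumption (A1) says that $\mu$ satisfies every null and that each null acts separately on each past. Assumption (A2) says that testable hypotheses keep arriving. Both hold in the following models.

- *The p-value model.* Under $\mu$ the $X_t$ are i.i.d. uniform, and $H_t$ says that $X_t$ is conditionally superuniform. Take $G_t=\{X_t\le1/2\}$.
- *The e-value model.* Under $\mu$ the $X_t$ are i.i.d. standard exponential, and $H_t$ says that $X_t$ has conditional mean at most one. Take $G_t=\{X_t\ge2\}$.
- *Simple nulls.* Under $\mu$ the $X_t$ are i.i.d. and nondegenerate, and $H_t=\{1\}$.

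A *scenario* $(\mathbb P,N)$ consists of step densities $(Z_t)$ and a random set $N\subseteq\mathbb N$ of true hypotheses. We require that $\{t\in N\}\in\mathcal F_{t-1}$ and that, on this event, $Z_t$ coincides with a member of $H_t$. Nothing is assumed for $t\notin N$. The scenario is *fixed* if $N$ is deterministic, as it is for prespecified hypotheses.

A *procedure* $d$ assigns to each $t$ and $S\subseteq[t]$ an $\mathcal F_t$-measurable bound $d_t(S)\in\{0,\ldots,|S|\}$. It may therefore revise earlier bounds. It is *online* in the sense of [7] if $d_t(S)=d(S)$ does not depend on $t$. For $I\subseteq[t]$ let
$$\psi_t(I)=\mathbf 1\{d_s(S)>|S\setminus I|\text{ for some }s\le t,\ S\subseteq[s]\}.$$
This indicates that the bounds reported so far reject the intersection of the $H_i$, $i\in I$. It is nondecreasing in $I$, and $\psi_t(N_t)$ is nondecreasing in $t$. The procedure *errs* if $\psi_t(N_t)=1$ for some $t$, and we write
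$$\operatorname{err}_d(\mathbb P,N)=\lim_{t\to\infty}\mathbb P(\psi_t(N_t)=1).\tag{2}$$

We call $d$ *valid* if (2) is at most $\alpha$ in every scenario, and *weakly valid* if this holds in every fixed scenario. Weak validity is the notion used in the proofs of [7, Section 2].

A procedure $\tilde d$ *improves* $d$ if $\tilde d\ge d$ and some inequality is strict on a non-negligible event. A valid procedure is *admissible* if no valid procedure improves it. It is *strongly admissible* if no weakly valid procedure improves it.

### 2.1 Online closed testing with e-trees

An *e-tree* specifies a sequential e-value $E_t^I$ for $H_t$, for each $t$ and each $I\subseteq[t-1]$. Its *wealth* is defined by $W^\emptyset=\alpha$ and
$$W^{I\cup\{t\}}=\begin{cases}\min\{1,W^IE_t^I\},&W^I<1,\\ 1,&W^I=1.\end{cases}\tag{3}$$
Thus $W^I=1$ means that the running product along $I$ has reached $1/\alpha$. The associated closed procedure is
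$$d^W_t(S)=\min\{|S\setminus I|:I\subseteq[t],\ W^I<1\}.\tag{4}$$

Since $W^I<1$ implies $W^{I_s}<1$, the bound (4) does not depend on $t$. Hence $d^W$ is online. For disjoint $S$ and $U$, additivity of $|S\setminus I|$ in $S$ gives
$$d^W(S)+d^W(U)\le d^W(S\cup U)\le d^W(S)+|U|,$$
which is *coherence*. SeqE-Guard is the case $E_t^I=E_t$ [7, Theorem 3.1].

A *budget* is a family of finite $\mathcal F_t$-measurable variables $V_t(I)\ge0$, for $t\ge0$ and $I\subseteq[t]$, such that
$$V_t(I)\le V_{t-1}(I),\qquad \mathcal E_t\big(V_t(I\cup\{t\})\big)\le V_{t-1}(I)\qquad(I\subseteq[t-1]).\tag{5}$$
It *covers* $d$ if $V_t(I)\ge\psi_t(I)$ for all $t$ and $I$. We abbreviate $V_0(\emptyset)$ to $V_0$.

In any scenario, $V_t(N_t)$ is a $\mathbb P$-supermartingale by (5), because $N_t$ is $\mathcal F_{t-1}$-measurable. A covering budget therefore satisfies
$$\mathbb P(d\text{ errs}\mid\mathcal F_t)\le V_t(N_t)\quad\mathbb P\text{-a.s.},\qquad \mathbb E_{\mathbb P}[V_t(N_t)]\le V_0.\tag{6}$$

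### 2.2 Valid procedures must employ sequential e-values

**Lemma 2.1.** *Let $d$ be any procedure.*

*(a) There is a smallest budget $C$ covering $d$. It takes values in $[0,1]$ and is nondecreasing in $I$. Moreover, $C_0$ is the supremum of $\operatorname{err}_d$ over all scenarios.*

*(b) For deterministic $N$ there is an adapted process with $\psi_t(N_t)\le C^N_t\le1$ and $C_0^N=\sup_{\mathbb P}\operatorname{err}_d(\mathbb P,N)$. It satisfies $C_t^N\le C^N_{t-1}$ for $t\notin N$ and $\mathcal E_t(C^N_t)\le C_{t-1}^N$ for $t\in N$.*

We call $C$ the *conditional error* of $d$. The *canonical e-tree* of $d$ is
$$E_t^I=C_t(I\cup\{t\})/C_{t-1}(I).\tag{7}$$
As $1\in H_t$, the numerator vanishes wherever the denominator does. The same holds for the analogous ratios of any budget and of $C^N$.

**Theorem 2.2.**

*(a) A procedure $d$ is valid if and only if $d\le d^W$ for some e-tree, and then the canonical e-tree has this property. In particular, every admissible procedure is online, coherent and of the form (4).*

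*(b) A procedure is weakly valid if and only if, for every deterministic $N$, there are sequential e-values $(E_s^N)_{s\in N}$ such that $\psi_t(N_t)=1$ implies $\max_{u\le t}\prod_{s\in N_u}E_s^N\ge1/\alpha$.*

*(c) Every valid procedure is admissible or is improved by an admissible one.*

*Proof.* (a) For any e-tree, $V_t(I)=W^I$ is a budget. It covers $d^W$, since $W^I<1$ implies $d^W(S)\le|S\setminus I|$ for all $S$. By (6), $d^W$ and every smaller procedure are valid.

Conversely, let $d$ be valid and let $W$ be the wealth of (7). We show by induction on $t$ that
$$W^I\ge C_t(I)\ge\psi_t(I)\qquad(I\subseteq[t]).\tag{8}$$
For $t=0$ this says $C_0\le\alpha$. For $I\subseteq[t-1]$, the induction hypothesis gives $W^I\ge C_{t-1}(I)\ge C_t(I)$ and
$$W^{I\cup\{t\}}\ge\min\{1,C_{t-1}(I)E_t^I\}=C_t(I\cup\{t\}).$$
By (8), $W^I<1$ implies $d_t(S)\le|S\setminus I|$. Hence $d\le d^W$.

(b) Sufficiency is Ville's inequality. For necessity put $E_s^N=C_s^N/C_{s-1}^N$. Induction gives $\alpha\prod_{s\in N_t}E_s^N\ge C_t^N\ge\psi_t(N_t)$.

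(c) Enumerate the pairs $(t,S)$ with $t\ge1$ as $(t_k,S_k)$, and let
$$\Phi(d)=\sum_{k\ge1}2^{-k}\,\mathbb E_\mu[d_{t_k}(S_k)]/t_k\le1.$$
Choose valid procedures $d=d^0\le d^1\le\cdots$ such that $\Phi(d^n)$ is within $1/n$ of the supremum of $\Phi$ over valid procedures above $d^{n-1}$. The bounds are integers, so the error event of $d^\infty=\sup_nd^n$ is the increasing union of those of the $d^n$. Thus $d^\infty$ is valid. Any valid $d'\ge d^\infty$ has $\Phi(d')\le\Phi(d^\infty)+1/n$ for all $n$, so $d'=d^\infty$. ∎

The e-values in both (a) and (b) serve all null distributions at once. The difference is that $E_s^N$ may depend on which *later* hypotheses belong to $N$. This dependence cannot be removed in general.

**Example 1.** Take simple uniform nulls, an integer $m\ge2/\alpha$, and $K=1+\lceil mX_1\rceil$. Let $d(S)=1$ if $\{1,K\}\subseteq S$ and $X_i\le\alpha/2$ for all $1<i<K$. Let $d(S)=0$ otherwise. This procedure is online and coherent.

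In a fixed scenario, an error requires $1,K\in N$. If $k$ is the second smallest element of $N$, it thus requires $K=k$ or $X_k\le\alpha/2$. This has probability at most $1/m+\alpha/2\le\alpha$, so $d$ is weakly valid. Now take $N=\{1,K\}$, with $X_i$ uniform on $(0,\alpha/2)$ for $i\notin N$. Then $d$ errs with probability one.

By [7, Theorem 2.1], some online closed procedure dominates $d$, and it too errs with probability one. So the online closure principle alone does not protect adaptively chosen hypotheses.

**Example 2.** The dependence of $E_t^I$ on $I$ is also needed. In the p-value model with $\alpha<1/2$, take
$$E_1^\emptyset=2\cdot\mathbf 1\{X_1\le\tfrac12\},\qquad E_2^\emptyset=\frac{\mathbf 1\{X_2\le\alpha\}}{\alpha},\qquad E_2^{\{1\}}=\frac{\mathbf 1\{X_2\le2\alpha\}}{2\alpha}.$$
On $\{X_1\le1/2\}$ we get $d^W(\{2\})=1$ if $X_2\le\alpha$, and $d^W(\{1,2\})\ge1$ if $X_2\le2\alpha$. To match the first bound, SeqE-Guard needs $E_2=\mathbf 1\{X_2\le\alpha\}/\alpha$ on $\{X_1\le1/2\}$. The second bound then forces $E_1\ge1/\alpha$ on $\{X_1\le1/2\}$, which no e-value satisfies.

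### 2.3 Admissible procedures are those that exhaust their e-values

Call a valid procedure *saturated* if
$$d_t(S)=\min\{|S\setminus I|:I\subseteq[t],\ C_t(I)<1\}\qquad\text{for all }t\text{ and }S\subseteq[t].\tag{9}$$
The minimum exists because $C_t(\emptyset)\le\alpha$. For saturated $d$, we have $\psi_t(I)=1$ exactly when $C_t(I)=1$. Indeed, $C_t(I)=1$ passes to all supersets of $I$, and then (9) gives $d_t(I)\ge1$.

Let $M_t(I)\in\mathcal F_t$ be the event that $I$ is inclusion-maximal among the subsets of $[t]$ with conditional error below one. The minimum in (9) is always attained at such a set.

The key step is that any spare error probability at a maximal set, however small, can be turned into a new discovery at a later time.

**Proposition 2.3.** *Let $d$ be valid and saturated. It fails to be admissible if and only if there are $t\ge0$, $I\subseteq[t]$, $\delta>0$ and a non-negligible $\mathcal F_t$-measurable $B\subseteq M_t(I)$ such that*
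$$\operatorname{err}_d(\mathbb P,N)+\delta\,\mathbb P(B\cap\{N_t=I\})\le\alpha\tag{10}$$
*in every scenario. The same equivalence holds for strong admissibility and fixed scenarios.*

*Proof.* The argument applies to either class of scenarios.

Suppose that $\tilde d$ improves $d$. By (9), there are $I\subseteq[t]$ and a non-negligible $\mathcal F_t$-measurable $B\subseteq M_t(I)$ on which $\tilde d$ has rejected $I$ by time $t$. After shrinking $B$, we have $C_t(I)\le1-\delta$ on $B$ for some $\delta>0$. On $B\cap\{N_t=I\}$, the procedure $\tilde d$ errs, while by (6) $d$ avoids error with conditional probability at least $\delta$. So the left side of (10) is at most $\operatorname{err}_{\tilde d}(\mathbb P,N)\le\alpha$.

Conversely, assume (10), and let $J=I\cup\{t+1,t+2,\ldots\}$. By (A1), $(\mu,J)$ is a scenario. By (6) and $C_t(I)<1$ on $B$, the event
$$B\cap\{\psi_u(J_u)=0\text{ for all }u\}$$
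is non-negligible. Choose $k\ge1$ with $\rho^k\le\delta$. By (A2), the countably many events $\bigcap_{r\in T}G_r$, for $T\subseteq\{t+1,t+2,\ldots\}$ with $|T|=k$, cover almost all outcomes. Hence for some such $T$, with $u=\max T$, the event
$$A=B\cap\{\psi_u(J_u)=0\}\cap\bigcap_{r\in T}G_r\in\mathcal F_u$$
is non-negligible. On $A$ we have $d_u(J_u)=0$. Set $\tilde d_v(J_u)=\max\{d_v(J_u),\mathbf 1_A\}$ for $v\ge u$, and leave all other bounds unchanged. Then $\tilde d$ improves $d$.

The new claim is wrong only if $A$ occurs and $N\supseteq J_u$. If also $N_t\ne I$, then $C_t(N_t)=1$ by maximality of $I$, and $d$ has already erred. All additional errors therefore lie in
$$B\cap\{N_t=I\}\cap\bigcap_{r\in T}\big(G_r\cap\{r\in N\}\big).$$
Since $\mathbb P(G_r\cap\{r\in N\}\mid\mathcal F_{r-1})\le\rho$, this event has probability at most $\delta\,\mathbb P(B\cap\{N_t=I\})$. Now (10) gives $\operatorname{err}_{\tilde d}\le\alpha$. ∎

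Our main theorem replaces this condition on all scenarios by conditions on single steps.

**Theorem 2.4.** *Let $d$ be valid, with conditional error $C$ and canonical e-tree (7). Then $d$ is admissible if and only if it is saturated and the following hold for all $t$ and $I\subseteq[t]$.*

- **(T1)** *$C_0=\alpha$.*
- **(T2)** *If $s\in[t]\setminus I$, then $C_s(I_s)=C_{s-1}(I_{s-1})$ on $M_t(I)$.*
- **(T3)** *If $s\in I$, then every sequential e-value $E'$ for $H_s$ with $E'\ge E_s^{I_{s-1}}$ equals $E_s^{I_{s-1}}$ on $M_t(I)$.*

*In that case, every e-tree with $d\le d^W$ satisfies $W^{I_s}=C_s(I_s)$ on $M_t(I)$ for all $s\le t$.*

*Proof. Necessity.* Let $d$ be admissible and let $W$ be its canonical wealth. By (8), the right side of (9) lies between $d_t(S)$ and $d^W(S)$. These are equal, so $d$ is saturated.

Suppose that one of (T1)–(T3) fails. Define an $\mathcal F_s$-measurable $\xi\ge0$ as follows.

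- If (T1) fails, take $s=t=0$, $I=\emptyset$ and $\xi=\alpha-C_0$.
- If (T2) fails, take $\xi=C_{s-1}(I_{s-1})-C_s(I_s)$.
- If (T3) fails for $E'$, take $\xi=C_{s-1}(I_{s-1})\,(E'-E_s^{I_{s-1}})$.

In each case, $\xi>0$ on a non-negligible part of $M_t(I)$. For the third case, note that $E_s^{I_{s-1}}=1$ on $\{C_{s-1}(I_{s-1})=0\}$, and $\mathbb E_\mu[E'\mid\mathcal F_{s-1}]\le1$ forces $E'=1$ there. Put
$$V_r(J)=C_r(J)+\xi\,\mathbf 1\{r\ge s,\ J_s=I_s\}\qquad(J\subseteq[r]).$$

This is a budget with $V_0\le\alpha$. Before time $s$, nothing has changed. At time $s$, only the inequality of (5) leading from $I_{s-1}$ to $I_s$ is affected, and it holds by the choice of $\xi$. After time $s$, both sides of each inequality receive the same $\mathcal F_s$-measurable term.

Choose $\delta>0$ such that $B=M_t(I)\cap\{\xi\ge\delta\}$ is non-negligible. By (6), every scenario satisfies
$$\operatorname{err}_d(\mathbb P,N)+\delta\,\mathbb P(B\cap\{N_t=I\})\le\mathbb E_{\mathbb P}\big[C_t(N_t)+\xi\mathbf 1\{N_s=I_s\}\big]=\mathbb E_{\mathbb P}[V_t(N_t)]\le\alpha.$$
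Proposition 2.3 now contradicts admissibility.

*Sufficiency.* Let $V$ be any budget covering $d$ with $V_0\le\alpha$. Fix $I\subseteq[t]$, and write $v_s=V_s(I_s)$ and $c_s=C_s(I_s)$. Minimality of $C$ gives $v_s\ge c_s$. We prove by induction on $s\le t$ that $v_s=c_s$ on $M_t(I)$.

For $s=0$ this follows from (T1). If $s\notin I$, then (5), the induction hypothesis and (T2) give $v_s\le v_{s-1}=c_{s-1}=c_s$ on $M_t(I)$.

If $s\in I$, let $D=\{v_{s-1}=c_{s-1}\}\in\mathcal F_{s-1}$. This event contains $M_t(I)$. The variable
$$E'=\frac{v_s}{v_{s-1}}\mathbf 1_D+\frac{c_s}{c_{s-1}}\mathbf 1_{D^c}$$
is a sequential e-value with $E'\ge E_s^{I_{s-1}}$. By (T3), $v_s=c_s$ on $M_t(I)$, which completes the induction.

Now let $\tilde d\ge d$ be valid, and take for $V$ its conditional error. On $M_t(I)$ we get $V_t(I)=C_t(I)<1$, and hence $\tilde d_t(S)\le|S\setminus I|$. By (9), $\tilde d\le d$, so $d$ is admissible. Taking $V_t(I)=W^I$ instead proves the last assertion. ∎

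**Remark 1.** For a valid online procedure, neither admissibility notion changes if only online competitors are allowed, as in [7]. An unsaturated procedure is improved by the online procedure $d^W$. For a saturated one, the improvement built in Proposition 2.3 is online.

## 3 Admissible online true discovery guarantee with sequential e-values

A general e-tree has exponentially many branches. We now consider trees in which the bet depends on $I$ only through the current wealth. These admit both a simple admissibility condition and a short-cut.

### 3.1 Wealth rules

A *wealth rule* is a sequence of random functions $g_t:[0,1]\to[0,1]$, measurable with respect to the product of the Borel $\sigma$-field and $\mathcal F_t$. We require that $g_t$ is nondecreasing, that $g_t(1)=1$, and that $\mathcal E_t(g_t(w))\le w$ for every $\mathcal F_{t-1}$-measurable $w\in[0,1]$.

The e-values $E_t^I=g_t(W^I)/W^I$ form an e-tree with $W^{I\cup\{t\}}=g_t(W^I)$. We denote its closure by $d^g$.

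**Theorem 3.1.** *Suppose that a wealth rule satisfies the following.*

- **(R1)** *For every $t$ and $\mathcal F_{t-1}$-measurable $w\in[0,1]$, some $Z\in H_t$ is positive on $\{g_t(w)<1\}$ and has $\mathbb E_\mu[Zg_t(w)\mid\mathcal F_{t-1}]=w$.*
- **(R2)** *For every $t$, $\varepsilon>0$ and $\mathcal F_t$-measurable $w_t\in[0,1]$, there are $Z_s\in H_s$, $s>t$, such that the recursion $w_s=g_s(w_{s-1})$ satisfies*
$$\lim_{u\to\infty}\mathbb E_\mu\big[Z_{t+1}\cdots Z_u\mathbf 1\{w_u=1\}\mid\mathcal F_t\big]\ge w_t-\varepsilon.$$

*Then $d^g$ is strongly admissible.*

*Proof.* Validity follows from Theorem 2.2. Suppose that $\tilde d$ improves $d^g$. By (4), there are $I\subseteq[t]$ and a non-negligible $B\in\mathcal F_t$ on which $\tilde d$ has rejected $I$ by time $t$, while $I$ is maximal among the subsets of $[t]$ with wealth below one. Let $N=I\cup\{t+1,t+2,\ldots\}$ and $w_s=W^{N_s}$. We construct a fixed scenario in which $\tilde d$ errs too often.

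For $s\notin N$, let $L_s=\{g_s(w_{s-1})\ge w_{s-1}\}$. Then $\mu(L_s\mid\mathcal F_{s-1})>0$, since otherwise the equality in (R1) would fail. Also $B\subseteq L_s$. Indeed, outside $L_s$, monotonicity of the later updates gives $W^{I\cup\{s\}}\le W^I$, which on $B$ contradicts maximality.

For $s\notin N$ take $Z_s=\mathbf 1_{L_s}/\mu(L_s\mid\mathcal F_{s-1})$. For $s\in I$ take $Z_s$ from (R1), with $w=w_{s-1}$. On $B$ we have $w_s<1$ for all $s\le t$, so $Z_1\cdots Z_t>0$ there. Hence
$$\mathbb E_{\mathbb P}[w_t]=\alpha,\qquad \eta:=\mathbb E_{\mathbb P}[\mathbf 1_B(1-w_t)]>0.$$
For $s>t$ take $Z_s$ from (R2), with $\varepsilon<\eta$.

We claim that, $\mathbb P$-almost surely, $W^J\ge w_s$ whenever $N_s\subseteq J\subseteq[s]$. This holds for $s=0$, and we use induction. If $s\notin J$, then $s\notin N$ and $W^J\ge w_{s-1}=w_s$. If $s\in J$, then
$$W^J=g_s(W^{J_{s-1}})\ge g_s(w_{s-1})\ge w_s.$$
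The last step is an equality for $s\in N$, and holds for $s\notin N$ because $\mathbb P(L_s)=1$.

Consequently $w_u=1$ implies $d^g(N_u)\ge1$, which is an error of $d^g$ and thus of $\tilde d$. The procedure $\tilde d$ also errs on $B$. Therefore
$$\operatorname{err}_{\tilde d}(\mathbb P,N)\ge\mathbb P(B)+\mathbb E_{\mathbb P}[\mathbf 1_{B^c}(w_t-\varepsilon)]\ge\alpha+\eta-\varepsilon>\alpha.\qquad∎$$

**Computational short-cut.** The closure can be evaluated exactly along any query path.

> **Algorithm 1.** Set $S_0=\emptyset$ and $m_0(k)=\alpha$ for $k\ge0$. Use the convention $m_t(-1)=1$. For $t=1,2,\ldots$:
>
> 1. Observe $X_t$, and choose $S_t=S_{t-1}$ or $S_t=S_{t-1}\cup\{t\}$.
> 2. For $k\ge0$, set $m_t(k)=\min\big\{g_t(m_{t-1}(k)),\ m_{t-1}(k-\mathbf 1\{t\in S_t\})\big\}$.
> 3. Report $\min\{k\ge0:m_t(k)<1\}$.

**Proposition 3.2.** *Algorithm 1 reports $d^g(S_t)$. Step $t$ needs at most $|S_{t-1}|-d^g(S_{t-1})+1$ evaluations of $g_t$.*

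*Proof.* We have $m_t(k)=\min\{W^I:I\subseteq[t],\ |S_t\setminus I|\le k\}$. This follows by induction, splitting according to whether $t\in I$ and using monotonicity of $g_t$. So the output is (4). For the count, $m_{t-1}(k)$ equals one for $k<d^g(S_{t-1})$ and is constant for $k\ge|S_{t-1}|$. ∎

### 3.2 Admissibility of SeqE-Guard

**Corollary 3.3.** *In the e-value model, SeqE-Guard applied to $X_1,X_2,\ldots$ is strongly admissible.*

*Proof.* SeqE-Guard is the wealth rule with $g_t(w)=\min\{1,wX_t\}$ for $w<1$. Where $w\in\{0,1\}$, both conditions hold with $Z=1$. Let $0<w<1$.

For (R1), let $wX_t$ have conditional law $\mathrm{Beta}(w,1-w)$. Then $X_t$ has mean one and positive density on $(0,1/w)$, and $g_t(w)=wX_t$ has mean $w$.

For (R2), let $\varepsilon\in(0,1)$. With probability $w(1-\varepsilon)/(1+\varepsilon)$, draw the next observation uniformly from $(1/w,(1+\varepsilon)/w)$. Otherwise draw it uniformly from $(0,\varepsilon)$. Its mean is at most $(1-\varepsilon)+\varepsilon=1$. The wealth reaches one at this step with probability at least $w-2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

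### 3.3 Improving existing methods

Often more is known about given sequential e-values $E_t$. Let $\nu_t$ be the conditional law of $E_t$ given $\mathcal F_{t-1}$ under $\mu$, in a version whose mean $\bar e_t$ is at most one everywhere. Call $\mu$ *least favorable* if, under every $Z\in H_t$, the conditional law of $E_t$ is stochastically no larger than $\nu_t$. This holds for simple nulls. It also holds in the p-value model when $E_t$ is nonincreasing in $X_t$.

Define the *refund rule* by $g_t(1)=1$ and
$$g_t(w)=1-(1-w)\frac{(1-wE_t)^+}{h_t(w)},\qquad h_t(w)=\int(1-wx)^+\,\nu_t(dx)\qquad(w<1).\tag{11}$$
It returns to each intersection the expected wealth that multiplication would lose, in particular by overshooting one.

**Theorem 3.4.** *Let $\mu$ be least favorable for the sequential e-values $(E_t)$.*

*(a) Formula (11) defines a wealth rule, and $d^g$ is at least as large as SeqE-Guard on every query set.*

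*(b) If $\limsup_tE_t>1$ $\mu$-almost surely, then $d^g$ is strongly admissible and $\operatorname{err}_{d^g}(\mu,\mathbb N)=\alpha$.*

*(c) Under the condition in (b), let $\tau=\inf\{t:\prod_{s\le t}E_s\ge1/\alpha\}$. If $\mu(\tau<\infty,\ \prod_{s\le\tau}E_s>1/\alpha)>0$, then $d^g$ improves SeqE-Guard, which is therefore inadmissible.*

*Proof.* (a) We have
$$\frac{h_t(w)}{1-w}=1+\frac{w(1-\bar e_t)+\int(wx-1)^+\nu_t(dx)}{1-w}.$$
This is at least one and nondecreasing in $w$. It follows that $g_t$ is nondecreasing and that
$$\min\{1,wE_t\}\le g_t(w)\le1.\tag{12}$$
Given the past, $g_t(w)$ is a nondecreasing function of $E_t$ with $\nu_t$-mean $w$. As $\mu$ is least favorable, $\mathcal E_t(g_t(w))=w$.

By (12), monotonicity and induction, every intersection has at least as much wealth as under SeqE-Guard. The comparison of bounds follows from (4).

(b) Condition (R1) holds with $Z=1$. For (R2), take all $Z_s=1$. Then $(w_s)_{s\ge t}$ is a bounded $\mu$-martingale and has a limit $w_\infty$.

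On a path that never reaches one, (12) gives $w_s\ge w_{s-1}E_s$ for all $s>t$. A positive limit would then imply $\limsup_sE_s\le1$. Hence $w_\infty$ is the indicator of reaching one, and this event has conditional probability $w_t$. Theorem 3.1 applies.

In the scenario $(\mu,\mathbb N)$, a procedure of the form (4) errs exactly when $W^{[t]}=1$ for some $t$. Starting the argument above from $w_0=\alpha$ shows that this has probability $\alpha$.

(c) SeqE-Guard errs in $(\mu,\mathbb N)$ with probability
$$\mu(\tau<\infty)<\alpha\,\mathbb E_\mu\Big[\mathbf 1\{\tau<\infty\}\prod_{s\le\tau}E_s\Big]\le\alpha,$$
where the last step is optional stopping. By (b), the two procedures differ. ∎

**Example 3 (the online-simple method).** The simulations of [7] use $\alpha=0.1$, p-value thresholds $0.1$ and their parameter $a=3$. Their "admissible online-simple" method, whose e-values have mean exactly one, is then SeqE-Guard with
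$$E_t=\frac{\kappa^{\mathbf 1\{X_t\le0.1\}}}{0.9+0.1\kappa},\qquad \kappa=1+\frac{\log10}{3}.$$
The two values are $e_+\approx1.6415$ and $e_-\approx0.9287$. If $we_+\le1$, the refund rule is plain multiplication. Otherwise it sends $w$ to $1$ after a p-value at most $0.1$, and to $(w-0.1)/0.9$ after a larger one.

Suppose that the p-values at most $0.1$ among the first eight have indices $S=\{1,2,3,4,8\}$. The wealth of $[t]$ develops as follows.

| | $t=4$ | $t=7$ | $t=8$ |
|---|---|---|---|
| SeqE-Guard | 0.726 | 0.582 | 0.955 |
| Refund rule | 0.726 | 0.624 | 1 |

SeqE-Guard reports zero for every subset of $[8]$. Omitting any of the indices $5,6,7$ cannot lower the wealth, so $d^g(S)\ge1$. By Theorem 3.4(b), $d^g$ has no further improvement, even among procedures that use the exact p-values.

**Example 4 (likelihood ratios).** Take simple standard normal nulls, $\alpha=0.1$ and $E_t=\exp(3X_t-9/2)$. Under the global null, SeqE-Guard errs with probability at most $\mathbb E_\mu[\min\{1,\alpha E_1\}]\approx0.035$. The refund rule uses the full $0.1$.

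Theorem 3.4(b) and (c) also apply to the hedged e-values $1-\hat\tau_t+\hat\tau_tE_t$ of [7], for any nonzero mean shift. Their weights $\hat\tau_t$ converge to $\mu(E_1>1)>0$, so the limit superior is infinite. The first hedged e-value is unbounded, so an overshoot has positive probability.

## 4 Discussion

For conditionally specified hypotheses, the necessary condition of Fischer and Ramdas can be sharpened to an exact one. Validity under adaptive choice of hypotheses is equivalent to domination by the closure of an e-tree. Admissibility is equivalent to saturation together with (T1)–(T3). In particular, revising earlier bounds brings no advantage. This is consistent with the incoherent procedure in [7, Example 1], which by Theorem 2.2(a) is only weakly valid.

The results have three limits. First, the characterization uses densities and unrestricted alternatives. Second, for procedures that are only weakly valid, such as Example 1, we have the representation in Theorem 2.2(b) but no admissibility criterion. Third, the condition $\limsup_t E_t>1$ fails, for instance, for online-simple with summable thresholds. There the refund rule remains valid and dominates SeqE-Guard, but we obtain an admissible procedure above it only through the nonconstructive Theorem 2.2(c).

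# Supplementary material

## S.1 Related literature

Goeman, Hemerik and Solari [11] showed that admissible offline procedures are closed. Their converse concerns monotone collections of procedures indexed by the family of hypotheses, rather than a single procedure. Fischer, Bofill Roig and Brannath [6] introduced online closure and noted the difficulty of finding sufficient conditions for admissibility.

Apart from [7], the closest work is that of Clerico, Ota and Imaizumi [4]. For finitely many fixed hypotheses in a dominated model, they represent admissible procedures under information restrictions, including incoherent online ones, through admissible offline procedures. That result does not identify the latter. Their explicit criteria concern arbitrarily dependent e-values. Our indicator $\psi_t$ is the time-indexed form of their logical closure test, which in turn corresponds to the interpolation bound of [1].

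For the false discovery rate, [20] gives offline complete classes and [23] gives an online e-closure principle. De Heide [5] proves that a dynamic e-closure is necessary and sufficient for validity, also for more general losses, with deterministic arrivals. She lists random predictable arrivals as future work.

| Paper | Setting | Main conclusion |
|---|---|---|
| [7] | Infinite stream, coherent procedures | Necessary condition for admissibility |
| [5] | Infinite stream, deterministic arrivals | Exact condition for validity |
| [4] | Finite family, arbitrarily dependent e-values | Exact condition for admissibility |
| This paper | Infinite adaptive stream, conditional nulls | Exact conditions for validity and admissibility |

Several of our tools are known. Conditional error functions come from adaptive designs [16], and [17] uses them to obtain martingales from tests. Lemma 2.1 adapts the backward induction of game-theoretic probability [19] and the composite Snell envelope of [18] to a tree of intersections. Related representations for a single hypothesis appear in [3, 21], and Theorem 2.2(b) is this technique applied to each $N$. The proof of Theorem 2.2(c) is a standard exhaustion argument. Inequality (10) is in the spirit of Blyth's method [2].

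The idea of recovering overshoot is due to the work on boosting [8, 22], and the term "refund" is from [14]. The boosting in [7, Section S.5] is tailored to one query path and can lower the bounds on others. Rule (11) acts on each intersection separately, so it lowers no bound.

## S.2 Proof of Lemma 2.1

Let $\mathcal E_t^*$ be defined as in (1), with all step densities in place of $H_t$. We first record three facts for $\mathcal F_t$-measurable $Y\in[0,1]$.

First, $\mathcal E_t$ and $\mathcal E_t^*$ are monotone and fix $\mathcal F_{t-1}$-measurable variables. By conditional monotone convergence, they commute with increasing limits.

Second, both classes of densities are closed under the pasting in (A1). So the conditional expectations in either essential supremum form an upward directed family. Such a family contains an increasing sequence that converges to its essential supremum.

Third, $\mathcal E_t^*(Y)\ge Y$. Otherwise $B=\{Y>\mathcal E_t^*(Y)\}$ would be non-negligible. Let $q=\mu(B\mid\mathcal F_{t-1})$, and take $Z=\mathbf 1_B/q$ on $\{q>0\}$ and $Z=1$ elsewhere. Then $\mathbb E_\mu[ZY\mid\mathcal F_{t-1}]>\mathcal E_t^*(Y)$ on $\{q>0\}$, a contradiction.

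(a) For a horizon $n$, set $C_n^n=\psi_n$ and define backwards
$$C_{t-1}^n(I)=\max\Big\{\mathcal E_t^*\big(C_t^n(I)\big),\ \mathcal E_t\big(C_t^n(I\cup\{t\})\big)\Big\}\qquad(I\subseteq[t-1]).\tag{S.1}$$
Both $\psi_t(I)$ and $\psi_t(I\cup\{t\})$ are at least $\psi_{t-1}(I)$. Backward induction therefore gives $\psi_t\le C_t^n\le1$. It also shows that $C_t^n$ is nondecreasing in $I$.

Since $C_n^{n+1}\ge\psi_n=C_n^n$, the values $C_t^n$ increase with $n$ to a limit $C_t$. By the first fact, the limit satisfies (S.1). By the third fact, it is a budget, and it covers $d$. Any covering budget $V$ satisfies $V_t\ge C_t^n$, again by backward induction. Hence $C$ is the smallest one.

By (6), $\operatorname{err}_d\le C_0$ in every scenario. For the reverse inequality, fix $n$ and $\varepsilon>0$, and build a scenario forwards in time. Suppose that $N_{t-1}$ and $Z_1,\ldots,Z_{t-1}$ have been chosen, with $t\le n$. On $\{N_{t-1}=I\}$, put $t$ in $N$ exactly when the second term attains the maximum in (S.1). This choice is $\mathcal F_{t-1}$-measurable.

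On each of the finitely many resulting events, take $Z_t$ from the corresponding sequence in the second fact. By monotone convergence, we can go far enough along these sequences that
$$\mathbb E_{\mathbb P}[C_t^n(N_t)]\ge\mathbb E_{\mathbb P}[C_{t-1}^n(N_{t-1})]-\varepsilon.$$
By (A1), $Z_t$ coincides on $\{t\in N\}$ with a member of $H_t$. For $t>n$, take $t\in N$ and $Z_t=1$. Then
$$\operatorname{err}_d(\mathbb P,N)\ge\mathbb E_{\mathbb P}[\psi_n(N_n)]\ge C_0^n-n\varepsilon.$$
Letting $\varepsilon\to0$ and then $n\to\infty$ proves (a).

(b) Start from $\psi_n(N_n)$ and use the same backward recursion without the maximum, applying $\mathcal E_t$ if $t\in N$ and $\mathcal E_t^*$ if $t\notin N$. As in (a), the values increase with $n$ to a process $C^N$ that satisfies the stated inequalities. This process is a supermartingale in every scenario $(\mathbb P,N)$, so $\operatorname{err}_d(\mathbb P,N)\le C_0^N$. The forward construction, with $N$ prescribed, shows that $C_0^N$ is the supremum. ∎
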